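# Centers with Short Paths for LP, and Triangulations of Polytopes with Small Stabbing Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Murty's sphere method for LP (linear programming) moves to a center of the current objective slice, and then descends along the path of centers. If this path has $k$ linear pieces, fewer than $3k$ exact centering steps suffice. We ask how small $k$ can be when the center is chosen from the slice alone.*

*Consider LPs with $m$ inequalities in $n$ variables whose feasible region is a full-dimensional polytope. We show that there is a single deterministic center, that of a greedily chosen inscribed ball, whose path always has at most $m^{O(1)}e^{\sqrt{8n\ln m}}$ pieces. This path may have jumps. For fixed $m-n$ we also construct a continuous center, depending on the inequalities that describe the slice, whose path has $(\log m)^{O(\log\log m)}$ pieces.*

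*The second result comes from a geometric theorem. In every fixed dimension, a convex polytope with $N$ vertices or facets has a triangulation, with additional vertices, in which every line crosses $(\log N)^{O(\log\log N)}$ simplices. This gives a subpolynomial bound for a problem posed in 1990. Our bounds count centering steps, not arithmetic operations, and a polynomial bound for general $m,n$ remains open.*

**Key words:** Linear programming, sphere method, path of centers, touching constraints, subexponential bound, Steiner triangulation, stabbing number

## 1. Brief History of Paths of Centers

We consider the LP

$$\text{minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

where $A$ is of order $m\times n$ with nonzero rows $A_{i.}$, $n\ge2$, and $\|c\|=1$. We assume throughout that the feasible region $K$ is bounded and has an interior. Put $p=m-n\ge1$. An LP in standard form with $m$ variables and $p$ independent equations takes the form (1) when the equations are eliminated.

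Let $[\underline t,\bar t]$ be the range of $cx$ on $K$. For $\underline t<t<\bar t$, the *slice* at level $t$ is $K_t=K\cap\{x:cx=t\}$. A *centering rule* selects a point $x(t)$ in the relative interior of $K_t$. The *path of centers* $x(\cdot)$ has *at most $k$ pieces* if deleting at most $k-1$ levels leaves open intervals on each of which it is affine.

Murty [16] took $x(t)$ to be the center of a largest ball in $K$ centered on $K_t$. He observed that a descent step along the line through two successive centers can traverse a whole piece. He also argued that the set of constraints touching the ball changes at most $2m$ times, which would make the number of centering steps independent of the data. Mirzaian found an error in that argument, as reported in [17]. That paper offers a different argument about the number of iterations, which we do not use.

**A Difficulty:** Largest balls do not give short paths. This follows directly from the exponential examples for parametric LP [15, 5].

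For $n\ge3$ these examples supply a polytope $P\subset R^{n-1}$ with $2n-2$ facets, a linear function $cx$, and an affine function $g>0$ on $P$, such that $\phi(t)=\max\{g(x):x\in P,\ cx=t\}$ has at least $2^{n-2}-1$ pieces. Let $K=\{(x,w):x\in P,\ |w|\le\epsilon g(x)\}$. The largest radius at level $t$, divided by $\epsilon$, tends to $\phi(t)$ as $\epsilon\to0$. So for small $\epsilon$ this radius has at least as many pieces as $\phi$. Along one piece of the path of centers, the radius is a minimum of $2n$ affine functions. Hence the path has at least $(2^{n-2}-1)/(2n)$ pieces.

The other familiar choices do no better. Following the central path of any self-concordant barrier can require $2^n-1$ segments with $2n$ constraints [3, 4]. One might instead optimize an auxiliary linear function on each slice, but Black and Xue [6] give an LP on which every such coherent path is exponentially long.

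LP itself has recently been shown to be solvable in strongly polynomial time by quite different methods (see [13], which improves an algorithm of OpenAI). This leaves open the geometric question raised by [16]: does *any* notion of center have a short path on every LP?

The rule must see only the slice. A rule that sees all of $K$ could simply follow a segment to an optimum solution.

## 2. Summary of the Results

Define

$$G=\min\Big\{\inf_{q>0}\,(1+2/q)^n(p+1)^{1+q},\ \ \inf_{0<q\le1}(1+2/q)^p(n+1)^q\Big\}. \tag{2}$$

In the first expression, $q=\sqrt{2n/\ln m}$ gives $G\le m\,e^{\sqrt{8n\ln m}}$, and $q=1/\ln m$ gives $G=O(\log^n m)\cdot m$ for fixed $n$. In the second, $q=1/\ln(n+1)$ gives $G=O(\log^p m)$ for fixed $p$. We prove the following.

**(a):** Choose an inscribed ball greedily, using a random order of the constraints drawn once in advance. The expected number of pieces is less than $2G$ (Theorem 3). For fixed $n$ this is within a polylogarithmic factor of the $2m$ sought in [16].

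**(b):** There is one deterministic rule, depending only on the slice as a set, whose path has $O(p^2\min\{n,p\}^2\,G\log m)$ pieces on every LP (1) (Theorem 4).

**(c):** In every fixed dimension, a polytope with at most $N$ facets or at most $N$ vertices has a triangulation in which every line crosses $(\log N)^{O(\log\log N)}$ simplices (Theorem 7). Additional vertices are allowed.

**(d):** For fixed $p$ there is a continuous rule, depending only on the system of inequalities of the slice, whose path has $(\log m)^{O(\log\log m)}$ pieces (Theorem 8).

The recurrence behind (a) is of the type introduced for randomized pivoting by Kalai [11] and by Matoušek, Sharir and Welzl [14]. We combine it with the two-sided sweep of Kalai and Kleitman [12], in a setting like the layer families of [9]. A pivoting algorithm carries a vertex from step to step and knows the objective. Here each center is chosen with no information about any other level, and in (b) one choice serves all LPs.

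The problem in (c) was posted by Agarwal in 1990 on behalf of a colleague [1]. It asks for $O(\log N)$ crossings, or at least $O(\log^D N)$ in dimension $D$. In dimensions 2 and 3, the hierarchy of Dobkin and Kirkpatrick [8] leads to logarithmic bounds; see also [2]. Standard triangulations can be very poor, since a line can cross $\Theta(N^{\lceil D/2\rceil})$ Delaunay simplices [19]. We know of no earlier subpolynomial bound for $D\ge4$. Ours falls short of polylogarithmic by the factor $\log\log N$ in the exponent.

## 3. The Centering Strategy

Write $x=y+tc^T$, with $y$ in the $(n-1)$-dimensional space orthogonal to $c$. Constraints with $A_{i.}$ parallel to $c$ hold strictly on every slice, and in Sections 3 to 5 we omit them. After scaling the others, the slice is

$$Q=\{y:\ u_iy\ge\beta_i\ \text{for all } i\},\qquad \|u_i\|=1,$$

where the $u_i$ are fixed and the $\beta_i$ are affine in $t$.

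The $(n-1)$-dimensional ball with center $y$ and radius $\delta>0$ lies in $Q$ iff

$$u_iy-\delta\ge\beta_i\quad\text{for all } i. \tag{3}$$

It *touches* constraint $i$ if equality holds for $i$.

Call a set $I$ of constraints *admissible* if the vectors $(u_i,-1)$, $i\in I$, are linearly independent and some ball of positive radius in $Q$ touches all of $I$. Subsets of admissible sets are admissible.

**Centering procedure:** Begin with $I=\emptyset$. Select an untested constraint $i$. *Accept* it, adding it to $I$, if $I\cup\{i\}$ is admissible, and otherwise *reject* it. Repeat until $|I|=n$. Return the center of the ball touching $I$.

**Theorem 1** *Every admissible set is contained in an admissible set of size $n$. For any order of testing, the procedure ends with $|I|=n$ and returns a uniquely determined point in the interior of $Q$.*

**Proof:** The inequalities (3), together with $\delta\ge0$, define a polytope in $R^n$. If $I$ is admissible, the face on which $I$ holds with equality has a point with $\delta>0$. So it has a vertex with $\delta>0$. The constraints (3) that are tight at this vertex have rank $n$, and $I$ extends to a basis among them. This proves the first statement.

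A rejected constraint can never be added later, because subsets of admissible sets are admissible. So testing all the constraints produces a maximal admissible set, which has size $n$. Its equations determine $(y,\delta)$, and $\delta>0$. ■

A rule for selecting the next test is a binary *decision tree*. Each internal node names an untested constraint, and has an accept child and a reject child. The leaves are the nodes with $|I|=n$. A fixed order of testing is a special case.

**Numerical example:** Minimize $x_3$ subject to $x_1\ge0$, $x_2\ge0$, $x_1\le4$, $x_2\le2x_3$, $x_3\le3$. The slice at level $t$ is the rectangle $[0,4]\times[0,2t]$. Test the first four constraints in the order listed. The first two are always accepted, so the center has the form $(\delta,\delta,t)$. The third requires $\delta=2$, and is accepted iff $t\ge2$. Otherwise the fourth is accepted, and $\delta=t$. The path has two pieces, $(2,2,t)$ for $t\ge2$ and $(t,t,t)$ for $t\le2$.

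## 4. The Method

We use Stage 1 of [16] with exact centering and full step lengths. Begin at any level in $(\underline t,\bar t)$, and repeat the following steps.

**Step 1: Centering:** Find the center $x^r$ of the current slice.

**Step 2: Descent:** From $x^r$ move as far as possible within $K$ in the direction $-c^T$. Except in the first iteration, do the same in the direction $x^r-x^{r-1}$. Keep the better end point. If it is optimal, terminate. Otherwise return to Step 1 at its level.

## 5. Convergence Proofs

The first theorem is the observation in [16, Theorem 10], stated for an arbitrary rule.

**Theorem 2** *If the path of centers has at most $k$ pieces, the method reaches an optimum solution in fewer than $3k$ centering steps.*

**Proof:** Centers are interior points of $K$, so the levels strictly decrease. Suppose two successive levels lie in one of the open intervals on which the path is affine. Then the line through their centers is feasible down to the lower end of that interval. So each of these intervals is visited at most twice, and each deleted level at most once. ■

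For a set $I$ of constraints, let $J_I$ be the set of levels at which $I$ is admissible. It is an interval, since it is either empty or the projection of a convex set of triples $(t,y,\delta)$.

Suppose the levels in an open interval reach $\Lambda$ leaves of a decision tree. Then there are $\Lambda-1$ nodes at which both children are reached. At each of them, delete the two ends of the interval $J_{I\cup\{i\}}$ being tested. By induction on depth, all levels in one remaining open interval follow the same route through the tree. On that interval the center solves a fixed nonsingular system whose right hand side is affine in $t$. Therefore

$$\text{number of pieces}\ \le\ 2\Lambda-1. \tag{4}$$

**Theorem 3** *Let the decision tree be random. Suppose that, given the tests on the route to a node, the test at that node is uniform among the untested constraints. Then for every LP (1), the expected number of leaves reached is at most $G$. In particular, testing in one uniformly random order gives fewer than $2G$ pieces in expectation.*

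**Proof:** Let $g(\nu,e)$ be defined for integers $\nu,e\ge0$. Suppose it is at least 1, is nondecreasing in both arguments, and satisfies

$$g(\nu,e)\ \ge\ g(\nu-1,e)+\frac{2}{\nu+e}\sum_{j=0}^{e-1}g(\nu,j)\qquad(\nu\ge1). \tag{5}$$

Consider a node with accepted set $I$, and put $\nu=n-|I|$. Let $X$ be any nonempty set of levels reaching it. Call an untested constraint $i$ *live* for $X$ if $J_{I\cup\{i\}}$ meets $X$. By Theorem 1 at least $\nu$ constraints are live. Write their number as $\nu+e$.

We claim that the expected number of leaves reached from $X$ is at most $g(\nu,e)$. We use induction on the number of untested constraints. The case $\nu=0$ is clear. If the next test is not live, all of $X$ passes to the reject child with the same $\nu,e$, and the induction hypothesis applies. So condition on the test $i$ being live. It is then uniform among the $\nu+e$ live constraints.

The accept child receives $X\cap J_{I\cup\{i\}}$. Every constraint live there is live for $X$ and differs from $i$. So this child contributes at most $g(\nu-1,e)$.

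The reject child receives $X_i^-\cup X_i^+$, the parts of $X$ below and above $J_{I\cup\{i\}}$. We count the leaves reached by the two parts separately. The sets $X_i^-$ are nested, so we can number the live constraints to have

$$X_1^-\subseteq X_2^-\subseteq\cdots\subseteq X_{\nu+e}^-.$$

If $j$ is live for $X_i^-$, then $X_i^-$ has a point in $J_{I\cup\{j\}}$, and hence outside $X_j^-$. Thus $j<i$, and at most $i-1$ constraints are live for $X_i^-$. It follows that $X_i^-$ is empty for $i\le\nu$, and contributes at most $g(\nu,i-1-\nu)$ otherwise. The same argument applies to the sets $X_i^+$ with their own numbering. Averaging over $i$ gives the right side of (5), which proves the claim.

We now check (5) for the two functions behind (2). First let $g=(1+2/q)^\nu(e+1)^{1+q}$. Then $g(\nu-1,e)=\frac{q}{q+2}\,g(\nu,e)$. Also $\nu+e\ge e+1$ and

$$\sum_{j=0}^{e-1}(j+1)^{1+q}\le\frac{(e+1)^{2+q}}{2+q},$$

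so the second term of (5) is at most $\frac{2}{q+2}\,g(\nu,e)$.

Next let $g=(1+2/q)^e(\nu+1)^q$ with $q\le1$. By concavity, $g(\nu-1,e)\le(1-\frac q{\nu+1})\,g(\nu,e)$. The sum in (5) is empty for $e=0$, and is a geometric sum bounded by $\frac q2\,g(\nu,e)$ for $e\ge1$. So the second term is at most $\frac q{\nu+1}\,g(\nu,e)$.

At every node $\nu\le n$ and $e\le p$. Hence the expected number of leaves reached below *any* node is at most $G$. Apply this at the root, and use (4). ■

An order that is good for one LP may be bad for another. To get one rule for all LPs, we make independent choices at different nodes.

**Theorem 4** *Let $\mu=\min\{n,p\}$. There is a map assigning to every $(n-1)$-dimensional polytope in $R^n$ the center of a ball inscribed in it, such that on every LP (1) the path of centers has $O(p^2\mu^2G\log m)$ pieces. The implied constant is absolute. With this map the method needs*

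$$O\big(m^5\log m\cdot e^{\sqrt{8n\ln m}}\big)$$

*centering steps, and $O(\log^{p+1}m)$ when $p$ is fixed.*

**Proof:** Fix the unit facet normals $u_1,\dots,u_k$ of a polytope, taken parallel to its affine hull. A *segment* will mean an open segment of right hand sides $\beta$, all giving full-dimensional $Q$. For these normals, choose a decision tree that minimizes the largest number of leaves reached by a segment. Applying this tree to every polytope with these facet normals defines the map. We first bound the minimum when $k\le m$.

*One segment.* Choose the tests at different nodes independently and uniformly. Explore the reached nodes depth first, drawing each test when its node is visited. Visit accept children first if $n\le p$, and reject children first otherwise.

A reached route has at most $n$ acceptances and at most $p$ rejections. So at the start, and just after any leaf is visited, at most $\mu$ subtrees are waiting. Their tests have not yet been drawn. By the end of the proof of Theorem 3, which applies to any segment, the expected number of further leaves is at most $\mu G$.

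By Markov's inequality, the conditional probability of more than $\lceil2\mu G\rceil$ further leaves is at most $1/2$. Repeating this $j$ times gives

$$\Pr\big[\Lambda>j\lceil2\mu G\rceil\big]\le2^{-j}. \tag{6}$$

*All segments.* For a linearly independent set $I$ of size $n$, the solution $(y_I,\delta_I)$ of its equations is linear in $\beta$. The admissibility of $I$ depends only on the signs of the linear forms $\delta_I$ and $u_iy_I-\delta_I-\beta_i$, $i\notin I$. By Theorem 1 these signs also decide the admissibility of all smaller sets.

There are $h\le m^{\mu+1}$ such forms. They are unchanged when $Q$ is translated, so they depend on at most $p+1$ coordinates.

Let a segment have ends $\beta^0,\beta^1$. The sign vectors occurring along it are determined by the signs of

$$\varphi(\beta^0),\qquad\varphi(\beta^1),\qquad\varphi(\beta^0)\psi(\beta^1)-\varphi(\beta^1)\psi(\beta^0)$$

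over all the forms $\varphi,\psi$. The first two tell which forms change sign, and the third gives the order in which they do so.

By the bound of Warren and of Pollack and Roy [20, 18], $s$ polynomials of degree at most 2 in $v$ variables have at most $(Cs)^v$ sign patterns, with $C$ absolute. So the segments fall into $2^{O(p\mu\log m)}$ classes, and segments of one class reach the same leaves in every tree. By (6) and a union bound, some tree has

$$\Lambda=O(p\mu^2G\log m)\quad\text{for every segment.} \tag{7}$$

*Changing facets.* Now consider (1). Each facet of $K$ on which $cx$ is not constant has a lowest and a highest level. Every slice has at least $n$ facets. So at least $n$ of these facets of $K$ have lowest level $\underline t$, and at least $n$ have highest level $\bar t$. At most $2p$ other levels occur as extremes.

Between consecutive extreme levels, the slices have fixed facet normals and affine right hand sides. Apply (7) and (4) to each of these at most $2p+1$ intervals. The bounds on centering steps follow from Theorem 2 and the estimates after (2). ■

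## 6. Triangulations That Every Line Crosses Rarely

To obtain a path without jumps we need a different construction. In this section the dimension $D$ is fixed, and all constants may depend on it. Write $L(N)$ for any bound of the form $\exp(O((\log\log N)^2))$, where we take $N\ge16$. Constant powers of $L(N^{O(1)})$ have this form again.

A *triangulation* of a polytope is a finite simplicial complex whose union is the polytope. Its *stabbing number* is the largest number of relatively open simplices, of all dimensions, met by a line. A *dissection* of a $D$-polytope is a finite family of $D$-polytopes, called *cells*, which have disjoint interiors and whose union is the polytope. Cells need not meet face to face.

A family of hyperplanes is *generic* if the normals of those through any one point are linearly independent. A finite generic family stays generic when almost any hyperplane is added. So we can always keep it generic by slightly perturbing each new hyperplane.

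We use the $\epsilon$-net theorem of Haussler and Welzl [10] (see also Clarkson [7]) in two forms. Let $0<\epsilon\le1/2$.

- A finite set $V\subset R^D$ has a subset of size $O(\epsilon^{-1}\log\epsilon^{-1})$ which meets every closed halfspace containing at least $\epsilon|V|$ points of $V$.
- A finite family $\mathcal H$ of closed halfspaces has a subfamily of that size such that any point lying in all members of the subfamily is outside fewer than $\epsilon|\mathcal H|$ members of $\mathcal H$.

### 6.1. Reducing the Number of Facets

**Theorem 5** *A $D$-polytope $P$ with at most $N$ facets, whose facet hyperplanes are generic, has a dissection into cells with $O(1)$ facets each, such that every line meets at most $L(N)$ closed cells. All the facet hyperplanes of the cells together form a generic family.*

**Proof:** We keep all hyperplanes generic as they are introduced.

*Peeling.* Let $Z$ be a cell, and let $H_1,\dots,H_r$ be closed halfspaces, $r\ge2$. *Peeling* dissects $Z$ into the *inner cell* $Z\cap H_1\cap\dots\cap H_r$ and the *outer cells*

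$$(Z\cap H_1\cap\dots\cap H_{i-1})\setminus\operatorname{int}H_i,\qquad i=1,\dots,r.$$

Sets without interior are discarded. We claim that the halfspaces can be ordered so that every line meets $O(\log^2r)$ of these cells.

Apply the second form of the net theorem repeatedly, starting from the whole family. This gives subfamilies $\emptyset=\mathcal H_0\subset\dots\subset\mathcal H_l=\{H_1,\dots,H_r\}$, each at most half the size of the next, such that a point in all members of $\mathcal H_j$ is outside $O(\log r)$ members of $\mathcal H_{j+1}$. Thus $l=O(\log r)$. List $\mathcal H_1$ first, then $\mathcal H_2\setminus\mathcal H_1$, and so on.

A line meets $Z\cap\bigcap\mathcal H_j$ in a closed segment, possibly empty. If it meets the outer cell of $H\in\mathcal H_{j+1}\setminus\mathcal H_j$, then an end of this segment is not in $\operatorname{int}H$. Each end is outside $O(\log r)$ of these halfspaces and on the boundary of at most $D$. Summing over $j$ proves the claim.

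*From $N$ facets to $\sqrt N$.* Let $N$ exceed a sufficiently large constant $N_0$. Put

$$\gamma=\tfrac12(D+1)^{-2D},\qquad a_0=N^\gamma,\qquad a_{k+1}=a_k^{(D+1)^2},$$

so that $a_D=\sqrt N$. We maintain a dissection of $P$ into *finished* and *active* cells, beginning with $P$ active. Each cell is the intersection of $P$ with some halfspaces, called its *cuts*.

There are phases $k=0,\dots,D-1$. At the start of phase $k$:

$$\text{each active cell has at most } a_k \text{ cuts, and meets no face of } P \text{ of dimension less than } k. \tag{8}$$

Fix a cell $Z_0$ that is active at this time, and let $F$ be a $k$-face of $P$ meeting it. The points of $\operatorname{aff}F$ that satisfy the cuts of $Z_0$ form a convex set. This set meets $F$ but not its relative boundary, so it equals $F\cap Z_0$. Hence $F\cap Z_0$ is defined within $\operatorname{aff}F$ by at most $a_k$ inequalities, and has at most $a_k^{D-1}$ vertices.

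The phase consists of $\lceil D/\gamma\rceil$ rounds. In a round, each active cell $Z\subseteq Z_0$ is treated as follows. Let $f$ be the number of $k$-faces of $P$ meeting $Z$. If $f=0$, do nothing.

Otherwise let $V$ consist of the vertices of $F\cap Z_0$ for these $f$ faces $F$. We use $Z_0$ here, not $Z$, so that $|V|\le fa_k^{D-1}$ in every round. Take a net $S\subseteq V$ for $\epsilon=a_k^{-D}$. For large $N$ we have $|S|\le a_k^{D+1}$.

The hull of $S$ is an intersection of at most $2D+|S|^D$ halfspaces. Push these slightly outward and perturb them. We can arrange that each contains $S$ in its interior, and that their intersection misses every facet of $P$ missed by the hull. Peel $Z$ with these halfspaces. Declare the inner cell finished and the outer cells active.

A facet of $P$ that meets the hull of $S$ contains a point of $S$, and each point is on at most $D$ facets. So the inner cell meets at most $D|S|$ facets of $P$.

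An outer cell lies in a closed halfspace that avoids $S$. This halfspace contains fewer than $\epsilon|V|\le f/a_k$ points of $V$. If a $k$-face $F$ meets the outer cell, then a vertex of $F\cap Z_0$ is in the halfspace. By (8), different faces give different vertices. So the outer cell meets fewer than $f/N^\gamma$ of the $k$-faces.

Initially $f\le N^D$, so at the end of the phase no active cell meets a $k$-face. For each cell made in the phase, the number of cuts, plus $D|S|$, is at most

$$a_k+\lceil D/\gamma\rceil\big(2D+a_k^{D(D+1)}\big)+Da_k^{D+1}\le a_{k+1}$$

when $N$ is large. This gives (8) for $k+1$, and shows that the finished cells have at most $\sqrt N$ facets. After the last phase the active cells miss the boundary of $P$, so they too have at most $a_D=\sqrt N$ facets.

The total number of rounds is a constant. Each round multiplies the number of cells met by a line by $O(\log^2N)$. So a line meets $(\log N)^{O(1)}$ cells.

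*Recursion.* Apply this reduction to each cell until all cells have at most $N_0$ facets. The depth of the recursion is $O(\log\log N)$, so a line meets $(\log N)^{O(\log\log N)}$ cells. ■

### 6.2. Making the Cells Meet Face to Face

**Theorem 6** *Let a $D$-polytope $P$ be dissected into cells $Z_j$, and let each $Z_j$ be subdivided by a polyhedral complex $\mathcal C_j$. Suppose that each point lies in at most $\kappa$ cells, and that each face of each complex has at most $\kappa$ facets. Suppose also that every line meets at most $X$ relatively open faces, counted over all the complexes. Then $P$ has a triangulation with stabbing number at most $(4\kappa^2X)^{D+1}$.*

**Proof:** For $x\in P$, list the open faces containing $x$. There is one for each $Z_j$ containing $x$. Let $S(x)$ be their intersection.

We claim that every $y\in S(x)$ has the same list. The polytope $P$ has the same cone of feasible directions at $y$ as at $x$, and so does each $Z_j$ containing $x$. These $Z_j$ cover a neighborhood of $x$ in $P$. Hence they also cover a neighborhood of $y$ in $P$. Since the cells have disjoint interiors, no other cell contains $y$. This proves the claim.

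So the sets $S(x)$, which we call *strata*, partition $P$ into relatively open convex polytopes with at most $\kappa^2$ facets each. The closure of a stratum is the intersection of the closed faces on its list. A stratum meeting a closed face of some $\mathcal C_j$ is contained in that face. Therefore the relative boundary of each stratum is a union of strata of lower dimension.

The open faces met by a line have at most $2X$ end points on it, and the list is constant between consecutive end points. So a line meets at most $4X$ strata.

Triangulate the strata in order of increasing dimension. In each choose a point $o$, and cone from $o$ over the triangulation already built on the relative boundary. This gives a triangulation of $P$.

Let $Y_k$ be the largest number of open simplices that a line meets inside one stratum of dimension at most $k$. Then $Y_0=1$. A line that passes through $o$, or meets the stratum in one point, meets at most three of its open simplices.

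Any other line meeting the stratum spans a plane with $o$. This plane cuts the closed stratum in a polygon with at most $\kappa^2$ sides. Projection from $o$ sends distinct open simplices met by the line to distinct open boundary simplices met by these sides. Each side meets at most $4X$ strata, all of lower dimension. Thus $Y_k\le4\kappa^2X\,Y_{k-1}$, and the stabbing number is at most $4X\,Y_D\le(4\kappa^2X)^{D+1}$. ■

### 6.3. General Polytopes

**Theorem 7** *Let $D$ be fixed. Every $D$-polytope $P$ with at most $N$ facets, or at most $N$ vertices, has a triangulation with stabbing number $\exp(O((\log\log N)^2))$.*

**Proof:** A polytope with $N$ vertices has at most $N^D$ facets, so it is enough to treat facets.

First suppose the facet hyperplanes are generic. In the dissection of Theorem 5, at most $D$ hyperplanes pass through any point, so the point lies in at most $2^D$ cells. A line meets at most three open faces of one cell. Theorem 6, with each $\mathcal C_j$ consisting of the faces of $Z_j$, gives the result.

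For general $P$ we use induction on $D$, the cases $D\le1$ being trivial. We cut off the faces of $P$ in order of increasing dimension. Fix a simplex $\Sigma$ containing $P$ in its interior. All the new hyperplanes, together with those of $\Sigma$, will be generic.

Put $P^0=P$. Suppose that $P^k\subseteq P$ is a $D$-polytope missing all faces of $P$ of dimension less than $k$, where $k<D$. The nonempty sets $F\cap P^k$, for $k$-faces $F$ of $P$, are pairwise disjoint proper faces of $P^k$. No line meets three of them, since the face containing the middle point would contain the other two points.

For each such $F$, choose a closed halfspace $H_F$ whose interior contains $F\cap P^k$. The *cap* $W_F=P^k\cap H_F$ can be made to lie arbitrarily close to $F\cap P^k$. By compactness we can arrange the following:

**(i):** These caps are disjoint, and no line meets three of them.

**(ii):** $W_F$ meets only those facets of $P$ that contain $F$.

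**(iii):** The caps miss some interior point of $P^k$.

Let $P^{k+1}$ be the intersection of $P^k$ with the closed halfspaces opposite to the $H_F$. Finally put $W_P=P^D$, which misses the boundary of $P$. The sets $W_F$, including $W_P$, dissect $P$. A point lies in at most $D+1$ of them, and a line meets at most $2D+1$.

Let $Z_F$ be the intersection of $\Sigma$ with the new halfspaces defining $W_F$, so that $W_F=P\cap Z_F$. Let $C_F$ be the intersection of the halfspaces of those facets of $P$ that contain $F$, with $C_P=R^D$. Then

$$W_F=Z_F\cap C_F.$$

Otherwise a segment in $Z_F\cap C_F$ starting in $W_F$ would leave $P$ through a facet not containing $F$, contrary to (ii).

The polytope $Z_F$ has $O(N^D)$ facets, and their hyperplanes are generic. So it has a triangulation with stabbing number $L(N)$.

For $F\ne P$, the set $C_F$ modulo $\operatorname{aff}F$ is a pointed cone over a polytope of dimension less than $D$ with at most $N$ facets. Triangulate that polytope by induction. This subdivides $C_F$ into cones with at most $D$ facets each, and a line meets at most $L(N)$ of the open cones.

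The intersections of these cones with the simplices in $Z_F$ form a polyhedral complex subdividing $W_F$. Its faces have at most $2D+1$ facets. Along a line, its breakpoints are those of the two subdivisions taken together, so the line meets at most $L(N)$ open faces. For $W_P=Z_P$ we use the triangulation of $Z_P$ itself. A second application of Theorem 6 completes the proof. ■

## 7. Application to a Continuous Path of Centers

Write the slice of (1), with all $m$ constraints, as $\{y:By\ge\beta(t)\}$. Here $B$ is the restriction of $A$ to the space orthogonal to $c$, and $\beta(t)=b-tAc^T$. Like the analytic center, the next rule sees $B$ and $\beta$, but not the direction in which $\beta$ moves.

**Theorem 8** *Let $p=m-n$ be fixed. Let $B$ be of order $m\times(n-1)$, with $\{y:By\ge0\}=\{0\}$. There is a continuous piecewise linear map $\sigma_B$, defined on all feasible right hand sides $\beta$, with $B\sigma_B(\beta)\ge\beta$. All these inequalities are strict whenever $By>\beta$ is solvable. On every segment of feasible right hand sides, $\sigma_B$ has $\exp(O((\log\log m)^2))$ pieces. With this rule, the same bound holds for the number of centering steps on every LP (1).*

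**Proof:** The matrix $B$ has rank $n-1$. Choose $W$ of order $(p+1)\times m$ whose kernel is the range of $B$. The slack vectors $s=By-\beta$ of feasible points are exactly the solutions of

$$Ws=w,\quad s\ge0,\qquad\text{where } w=-W\beta.$$

The point $y$ is a linear function of $(s,\beta)$.

Let $C=\{Ws:s\ge0\}$. The kernel of $W$ contains no nonzero nonnegative vector. So $C$ is a pointed cone over a $p$-polytope with at most $m$ vertices, and its interior is $\{Ws:s>0\}$.

Triangulate this polytope by Theorem 7, and take the barycentric subdivision. This multiplies the stabbing number by at most a constant. It also ensures that each open simplex in the interior of the polytope has a vertex in the interior.

For each vertex $v$ choose $s(v)\ge0$ with $Ws(v)=v$, taking $s(v)>0$ if $v$ is interior. Extend linearly over the cone on each simplex. This defines a continuous map $s(w)\ge0$ on $C$ with $Ws(w)=w$, and $s(w)>0$ in the interior of $C$. Let $\sigma_B(\beta)$ be the point with slack vector $s(-W\beta)$.

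The nonzero points of a segment in $C$ project radially into one line in the polytope. So the segment meets at most $L(m)$ of the open cones, each in an interval. This bounds the number of pieces, and Theorem 2 bounds the number of steps. ■

## 8. Some Advantages, and What Remains Open

The centers of Sections 3 to 5 keep two features valued in [16]. Each is the center of an inscribed ball held in place by its touching constraints, and the rule of Theorem 4 is unaffected by redundant constraints. What we give up is the size of the ball. A largest ball must respond whenever a slightly larger one becomes possible, while the greedy ball keeps a contact of high priority for as long as that contact is possible.

These results do not give a faster LP algorithm. Centering with a random order takes up to $m$ linear feasibility tests, and Theorems 4 and 8 assert existence only.

We have not shown that some center has polynomially many pieces for all $m,n$, nor that a continuous center has subexponentially many when $p$ grows. It also remains open whether the bound in Theorem 7 can be made polylogarithmic.

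## References

[1] P. K. Agarwal, "Triangulating Convex Polytopes", posting to sci.math, 12 October 1990. Archived at ics.uci.edu/~eppstein/junkyard/bd-deg-tri.html.

[2] P. K. Agarwal, B. Aronov and S. Suri, "Stabbing Triangulations by Lines in 3D", *Proc. 11th Symposium on Computational Geometry*, 1995.

[3] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial", *SIAM J. Applied Algebra and Geometry* 2 (2018) 140-178.

[4] X. Allamigeon, S. Gaubert and N. Vandame, "No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial", arXiv:2201.02186, 2022.

[5] N. Amenta and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes", *Contemporary Mathematics* 223 (1999) 57-90.

[6] A. E. Black and L. Xue, "Any Proof of Polynomial Hirsch Must Be Completely Incoherent", arXiv:2607.11628, 2026.

[7] K. L. Clarkson, "New Applications of Random Sampling in Computational Geometry", *Discrete and Computational Geometry* 2 (1987) 195-222.

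[8] D. P. Dobkin and D. G. Kirkpatrick, "Fast Detection of Polyhedral Intersection", *Theoretical Computer Science* 27 (1983) 241-253.

[9] F. Eisenbrand, N. Hähnle, A. Razborov and T. Rothvoß, "Diameter of Polyhedra: Limits of Abstraction", *Mathematics of Operations Research* 35 (2010) 786-794.

[10] D. Haussler and E. Welzl, "ε-Nets and Simplex Range Queries", *Discrete and Computational Geometry* 2 (1987) 127-151.

[11] G. Kalai, "A Subexponential Randomized Simplex Algorithm", *Proc. 24th ACM Symposium on Theory of Computing*, 1992, 475-482.

[12] G. Kalai and D. J. Kleitman, "A Quasi-Polynomial Bound for the Diameter of Graphs of Polyhedra", *Bulletin of the AMS* 26 (1992) 315-316.

[13] Y. Li, J. Tang and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations", arXiv:2612.15390, 2026.

[14] J. Matoušek, M. Sharir and E. Welzl, "A Subexponential Bound for Linear Programming", *Algorithmica* 16 (1996) 498-516.

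[15] K. G. Murty, "Computational Complexity of Parametric Linear Programming", *Mathematical Programming* 19 (1980) 213-219.

[16] K. G. Murty, "A New Practically Efficient Interior Point Method for LP", *Algorithmic Operations Research* 1 (2006) 3-19.

[17] K. G. Murty, "O(m) Bound on Number of Iterations in Sphere Methods for LP", *Algorithmic Operations Research* 7 (2012) 30-40.

[18] R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials", *C. R. Acad. Sci. Paris* 316 (1993) 573-577.

[19] J. R. Shewchuk, "Stabbing Delaunay Tetrahedralizations", *Discrete and Computational Geometry* 32 (2004) 339-343.

[20] H. E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds", *Transactions of the AMS* 133 (1968) 167-178.
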